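# A Short Proof of Security for Secure Iterated Ridge Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secure Iterated Ridge (SIR), due to Akavia, Galili, Shaul, Weiss and Yakhini, lets several data owners train a sparse linear model with the help of two non-colluding servers. Its main theorem asserts correctness, privacy against any semi-honest coalition of data owners and one server, and bounds on computation and communication. We give a short, self-contained proof of this theorem. The masks of an entire execution form a single one-time pad in a finite group, and the entire pattern of feature removals is determined by a single permutation. One change of variables then gives privacy against either server. We also show that the hypotheses used in the original proof cannot be dropped.

## KEYWORDS

Privacy preserving machine learning, sparse linear regression, homomorphic encryption, simulation proofs

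## 1 INTRODUCTION

Organizations that hold sensitive records often wish to learn from their combined data without disclosing it. When features are costly to measure, as in medical testing, they also want a model that uses few of them. Recursive feature elimination [6] produces such a model by repeatedly training on the remaining features and discarding those of least weight.

Akavia et al. [1] designed the SIR protocol to run this procedure for ridge regression on encrypted data. One server computes on ciphertexts, while the other holds the secret keys and assists on masked values. The difficulty in proving privacy is that the protocol is adaptive. After every iteration both servers see which positions were discarded, and this data-dependent choice determines the next regression problem.

### 1.1 Our Contribution

We reprove the main theorem of [1] (Theorem 5.1, both there and here), including its complexity bounds.

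**Privacy.** Apart from the output, the plaintext information available to either server is a bijective image of the random permutations and masks. It is therefore uniform on a set that does not depend on the data. This one fact accounts for all iterations and both servers.

**Correctness.** A single induction identifies the values that get decrypted. It gives correctness, and it is all that the privacy proof needs to know about regression.

**Hypotheses.** The analysis in [1] assumes that the matrices encountered are invertible modulo the plaintext modulus (its Section 4 and Remark 8.2) and that ties are absent or broken (its Remark 5.6). It also treats evaluated ciphertexts as fresh encryptions (in the proof of its Lemma 8.6), which is a form of circuit privacy. We use these same three hypotheses, and show that the theorem fails if any one is omitted. With a prime modulus and tie-breaking, the first two hold for every full-rank input.

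### 1.2 Comparison to Prior Work

The two-server architecture for ridge regression is due to Nikolaenko et al. [8]. Giacomelli et al. [5] introduced the masking of linear systems that SIR uses, and Blom et al. [3] represented the solution by an adjugate and a determinant. These works treat a single regression, so adaptive removal does not arise in them. The only earlier proof for SIR that we know of is that of [1]. The protocol and the theorem belong to its authors, and our contribution is the proof. Apart from elementary linear algebra, the only result we import is rational reconstruction [9].

### 1.3 Paper Organization

Section 2 outlines the argument. Sections 3–5 give the definitions, the protocol and the theorem, and Section 6 explains why its hypotheses are needed. The proof is in Sections 7 and 8. Section 9 concludes.

## 2 OVERVIEW OF OUR TECHNIQUES

### 2.1 One Pad and One Permutation

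SIR hides a linear system $(A,b)$ as $(AR,\,b+Ar)$. This is the product $(A,b)\cdot(R,r)$ in the group of invertible affine maps. It hides differences of squared weights by addition, and a ranking by composition with a permutation. Thus all the masked values together equal $x\cdot g$ in one product group $G$, where $g$ lists the masks and $x$ lists the secrets. Each mask is removed before its result is used, so $x$ does not depend on $g$.

To handle adaptivity, fix the input and list the features in the reverse of the order in which the cleartext algorithm removes them. This list is a fixed permutation $\tau$. If the servers shuffle the features by $\pi=\pi_1\pi_2$, then every set they ever see is determined by $\sigma=\pi^{-1}\tau$.

The first server therefore knows at most $(\pi_1,\sigma,g)$, and the second at most $(\pi_2,\sigma,x\cdot g)$. For a fixed input, either triple determines $(\pi_1,\pi_2,g)$, so each is uniform.

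### 2.2 Comparison to Prior Techniques

The privacy proof in [1] has five hybrid steps for one server and six for the other. It treats the three kinds of masks separately, and it handles adaptivity by resampling the shuffle in each iteration, conditioned on what has been revealed. We need one replacement of ciphertexts per server and one shared bijection, with no conditional resampling. The six-part correctness proof becomes one induction, and its four-case wrap-around analysis becomes one congruence.

The individual masking ideas are known. Hiding a matrix behind a random invertible one goes back at least to Bar-Ilan and Beaver [2], and the uniformity of $(AR,b+Ar)$ is Lemma 1 of [5]. Shuffling distinct values so that their order may be revealed underlies the sorting protocols of Hamada et al. [7]. Arguing by a bijection on the randomness is the textbook proof for the one-time pad. What we add is that one such bijection covers the whole adaptive execution.

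## 3 PRELIMINARIES

**Notation.** We write $[f]=\{0,\dots,f-1\}$, and $\mathrm{Sym}_f$ for the permutations of $[f]$ under composition. The matrix of a permutation $\pi$ sends the $i$-th unit vector to the $\pi(i)$-th. The group $\mathrm{Aff}_f$ consists of the pairs $(A,b)\in \mathrm{GL}(f,\mathbb Z_N)\times\mathbb Z_N^f$, multiplied by composing the maps $v\mapsto Av+b$:
$$(A,b)\cdot(R,r)=(AR,\ b+Ar).$$
All dimensions and bit lengths are polynomial in the security parameter $\kappa$. Indistinguishability is against non-uniform polynomial-time distinguishers.

### 3.1 Iterated Ridge

Let $1\le s<d\le n$. The input is a matrix $X\in[-1,1]^{n\times d}$ of full rank and a vector $y\in[-1,1]^n$, both given to $\ell$ decimal places. The regularization parameter $\lambda\ge0$ is scaled with the data, giving the integer system
$$A=10^{2\ell}(X^\top X+\lambda I),\qquad b=10^{2\ell}X^\top y .$$
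For nonempty $\Omega\subseteq[d]$, let $A_\Omega,b_\Omega$ be the restrictions to $\Omega$. The matrix $A_\Omega$ is positive definite. The *model* on $\Omega$ is $w_\Omega=A_\Omega^{-1}b_\Omega$, and the *scaled model* is $z_\Omega=\det(A_\Omega)\,w_\Omega$.

Public parameters $\mathsf{rej}\in(0,1)$ and $\mathsf{thr}$ determine a schedule $d=f_0>f_1>\dots>f_T\ge1$. While $f_t>s$, it drops by $\lfloor \mathsf{rej}\cdot f_t\rfloor$ if $f_t>\mathsf{thr}$, and by $1$ otherwise. As termination requires, the parameters must make every drop positive.

*Iterated Ridge* (IR) starts from $\Omega_0=[d]$. It obtains $\Omega_{t+1}$ by deleting the $f_t-f_{t+1}$ features $j\in\Omega_t$ with the least $|w_{\Omega_t}(j)|$, taking smaller indices first in a tie. Its output $w\in\mathbb Q^d$ is $w_{\Omega_T}$ padded with zeros.

### 3.2 FHE

We use a homomorphic encryption scheme $(\mathsf{KG},\mathsf{Enc},\mathsf{Dec},\mathsf{Eval})$ whose plaintext modulus is chosen at key generation. Vectors and matrices are handled entry by entry, and $\langle v\rangle$ denotes a ciphertext for $v$.

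Consider a polynomially long sequence of calls to $\mathsf{Enc}$ and $\mathsf{Eval}$, with messages and circuits fixed in advance, where $\mathsf{Eval}$ acts on outputs of earlier calls. Each ciphertext then has an *intended plaintext*. We require the following.

- **(E1) Correctness.** Except with negligible probability, every ciphertext decrypts to its intended plaintext.
- **(E2) Semantic security.** For every $v$, the pair $(pk,\mathsf{Enc}(pk,v))$ is indistinguishable from $(pk,\mathsf{Enc}(pk,0))$.
- **(E3) Circuit privacy.** There is an efficient algorithm $\mathsf{Enc}^*$ such that an output of $\mathsf{Eval}$ with intended plaintext $v$ is indistinguishable from $\mathsf{Enc}^*(pk,v)$, even given the coins of $\mathsf{KG}$ and of all earlier calls.

The proof in [1] uses the case $\mathsf{Enc}^*=\mathsf{Enc}$ of (E3). Ciphertext sanitization [4] is a standard way to obtain circuit privacy.

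## 4 PROBLEM STATEMENT

The rows of $(X,y)$ are divided among $m$ data owners. Two servers $\mathcal S_1,\mathcal S_2$ have no input. Channels are secure and all parties follow the protocol. The *view* of a coalition consists of its inputs, its random choices, and the messages it receives from the other parties.

**Definition 4.1** (following [1]). A protocol is a *secure implementation of IR with $m$-privacy* on a set of inputs if the following hold for all inputs in that set.

1. **Correctness.** Except with negligible probability, it outputs the model $w$ of IR.
2. **Privacy.** For every coalition containing at most one server, an efficient simulator produces a distribution indistinguishable from the coalition's view, given only the public parameters, the coalition's inputs, and $w$.

## 5 SIR PROTOCOL

Figure 1 restates the protocol of [1]. It uses plaintext moduli $D\ge d$ and
$$N>\Big(2d\,(d-1)^{(d-1)/2}\,10^{4\ell d}\,(n^2+\lambda)^{2d}\Big)^2. \tag{1}$$
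Put $h=\lfloor (N-1)/2\rfloor$ and $L=\lceil\log_2N\rceil$.

In iteration $t$, feature $j\in\Omega_t$ is ranked by its *score* $q_t(j)=z_{\Omega_t}(j)^2$. If tie-breaking is used, the score is $q_t(j)=d\,z_{\Omega_t}(j)^2+j$ instead. Our proof covers both options. A full-rank input is *admissible* if:

- **(A1)** for each $t\le T$, $\det A_{\Omega_t}$ is a unit modulo $N$;
- **(A2)** for each $t<T$, the scores $q_t(j)$, $j\in\Omega_t$, are distinct.

---

**Figure 1: SIR.** Random choices are uniform and independent. Plaintexts are in $\mathbb Z_N$ unless stated otherwise.

**Setup.** $\mathcal S_2$ generates key pairs for $\mathbb Z_N$ and $\mathbb Z_D$ and publishes the public keys. Each server $\mathcal S_a$ draws $\pi_a\in\mathrm{Sym}_d$, with matrix $P_a$, and $\mathcal S_2$ sends $\langle P_2\rangle,\langle P_2^\top\rangle$ to $\mathcal S_1$. Each data owner sends $\mathcal S_1$ the encrypted contribution of its rows to $A$ and $b$.

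With $P=P_1P_2$, server $\mathcal S_1$ computes $\langle P\rangle$, $\langle P^\top AP\rangle$ and $\langle P^\top b\rangle$. Thus *position* $i$ holds *feature* $\pi(i)$, where $\pi=\pi_1\pi_2$. Both servers set $F_0=[d]$.

**Iteration $t=0,\dots,T$.** Put $f=f_t$ and number the positions in $F_t$ by $[f]$ in increasing order. Let $(A_t,b_t)$ be the restriction of $(P^\top AP,P^\top b)$ to these positions.

1. *Scaled ridge.* $\mathcal S_1$ draws $(R,r)\in\mathrm{Aff}_f$ and sends $\langle\Gamma\rangle=\langle A_tR\rangle$ and $\langle\beta\rangle=\langle b_t+A_tr\rangle$. Server $\mathcal S_2$ decrypts, and returns $\langle\Delta\rangle=\langle\det\Gamma\rangle$ and $\langle\zeta\rangle=\langle\mathrm{adj}(\Gamma)\beta\rangle$. Then $\mathcal S_1$ computes
$$\langle z\rangle=\langle\det(R)^{-1}(R\zeta-\Delta r)\rangle .$$
If $t=T$, go to Output.

2. *Ranking.* $\mathcal S_1$ computes the scores $\langle q_i\rangle$ from $\langle z\rangle$. For every $i\ne j$:
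   - $\mathcal S_1$ draws $\rho_{ij}\in[N]$ and sends $\langle q_i-q_j+\rho_{ij}\rangle$.
   - $\mathcal S_2$ decrypts this to $u\in[N]$. It sets $J=[u,u+h]$ and $\nu=0$ if $u\le h$, and $J=[u-h,u]$ and $\nu=1$ otherwise. It returns $\nu$ and the endpoints of $J$, encrypted bit by bit over $\mathbb Z_D$.
   - $\mathcal S_1$ computes $\langle c_{ij}\rangle$, where the bit $c_{ij}$ is $1$ exactly when the indicator of $\rho_{ij}\in J$ equals $\nu$.

   It then computes the ranks $\langle o(i)\rangle=\langle\sum_{j\ne i}c_{ij}\rangle$ over $\mathbb Z_D$.

3. *Removal.* $\mathcal S_1$ draws $\Pi\in\mathrm{Sym}_f$ and sends $\langle o(\Pi(i))\rangle$ for $i\in[f]$. Server $\mathcal S_2$ decrypts, and returns in the clear the bits $\chi_i$ indicating whether $o(\Pi(i))<f_t-f_{t+1}$. Server $\mathcal S_1$ forms $F_{t+1}$ by deleting the positions numbered $\Pi(i)$ with $\chi_i=1$, and sends $F_t\setminus F_{t+1}$ to $\mathcal S_2$.

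**Output.** $\mathcal S_2$ also sends $\langle\Delta^{-1}\rangle$. Server $\mathcal S_1$ computes $\langle\det(R)\Delta^{-1}z\rangle$, pads it with zeros outside $F_T$, multiplies by $\langle P\rangle$, and sends the result. Server $\mathcal S_2$ decrypts, applies rational reconstruction, and announces the model.

---

**Theorem 5.1** (SIR analysis). *Let $X$ have full rank and $d\le n$. Let $(X,y)$ be horizontally partitioned among $m$ data owners, and let the encryption scheme satisfy (E1)–(E3).*

***Security.*** *SIR is a secure implementation of IR with $m$-privacy on admissible inputs. With tie-breaking, and with $N$ a prime or the square of a prime, these are all the full-rank inputs.*

***Complexity.*** *Treat $\mathsf{rej},\mathsf{thr},\ell,\lambda$ as constants, and take $\log N=O(d\log n)$, as (1) allows.*

- *Each data owner computes and sends $O(d^2)$ ciphertexts, in one round.*
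- *The homomorphic work of $\mathcal S_1$ is dominated by $O(\log d)$ ranking circuits. Each has $O(d^2\log N)=O(d^3\log n)$ multiplication gates and multiplicative depth $O(\log\log N)=O(\log d+\log\log n)$.*
- *The work of $\mathcal S_2$ is dominated by solving $O(\log d)$ cleartext linear systems of size at most $d\times d$.*
- *The servers communicate for $O(\log d)$ rounds, with $O(d^2\log N)$ ciphertexts per round.*

The proof is given in Sections 7 and 8.

### 5.1 Parameters and Observations

**Remark 5.2** (Sizes). The entries of $A$ and $b$ are integers of absolute value at most $M=10^{2\ell}(n+\lambda)\ge2$. By Cramer's rule and Hadamard's inequality, $\det A_\Omega$ and the entries of $z_\Omega$ are integers of absolute value at most $B=d^{d/2}M^d$. Since $(d-1)M\ge d$, inequality (1) gives
$$N>4d^2(d-1)^{d-1}M^{4d}\ge 4dB^2 .$$
This has three consequences.

1. All scores lie in $[0,2dB^2]\subseteq[0,h]$.
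2. Rational reconstruction [9] efficiently recovers a fraction $p/p'$ from its residue modulo $N$ whenever $|p|,|p'|<\sqrt{N/2}$ and $p'$ is a unit. Under (A1), it therefore recovers $w$ from $w\bmod N$.
3. Since $0<\det A_\Omega\le B$, condition (A1) is automatic if all prime factors of $N$ exceed $B$. This includes primes and their squares.

**Remark 5.3** (Ties). Distinct scores order the features as IR does, and tie-breaking scores are always distinct. Appending an index is suggested in [1, Remark 5.6]. We append the original index, so that the result does not depend on the shuffle. Server $\mathcal S_1$ obtains these indices as $\langle P^\top(0,\dots,d-1)^\top\rangle$.

**Remark 5.4** (Relation to the figures of [1]). There, restricted matrices and vectors are padded with zeros to dimension $d$. This only adds zeros at places determined by $F_t$, which our simulator knows and can pad in the same way. We have also corrected three slips to their evident intent:

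- The loops of IR are controlled by the number of surviving features, as in SIR.
- The output step multiplies by $\det R$ rather than its inverse.
- The deleted positions are $\Pi(i)$ rather than $\Pi^{-1}(i)$.

## 6 ON THE NECESSITY OF THE HYPOTHESES

This section is not used in the proof. Take $m=s=\ell=1$, $n=d=\mathsf{thr}=2$, $\lambda=0$, $X=I$ and $y=(1,\theta)^\top$. Then $A=100I$ and $b=(100,100\theta)^\top$.

**Invertibility.** Let $\theta=0$ and let $N$ be even. The input has full rank, but $\Delta$ is even, so the output step is undefined.

**Distinct scores.** Let $\theta=1$, without tie-breaking. Then $u=\rho_{ij}\in J$, so $c_{ij}=\nu$. With probability at least $1/4$ both ranks are $0$, and both features are deleted.

**Circuit privacy.** Modify any scheme so that an evaluated ciphertext carries copies of the fresh ciphertexts on which it depends, and decryption ignores these copies. This preserves (E1) and (E2), but lets $\mathcal S_2$ decrypt $b$. For prime $N$, the inputs $\theta=0$ and $\theta=1/2$ are admissible and have the same output, yet $\mathcal S_2$ tells them apart.

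## 7 SECURITY ANALYSIS

Fix an admissible input, and let $w$ be its IR output. The masks $(R,r)$, $(\rho_{ij})$ and $\Pi$ of all iterations form a uniform element $g$ of the group
$$G=\prod_{t\le T}\mathrm{Aff}_{f_t}\ \times\ \prod_{t<T}\Big(\mathbb Z_N^{\,f_t(f_t-1)}\times\mathrm{Sym}_{f_t}\Big),$$
which depends only on public parameters.

The *exact execution* is SIR with every decryption replaced by the intended plaintext. In it, $(\pi_1,\pi_2,g)$ determines all plaintexts and circuits, independently of the keys and the encryption coins.

*Proof of Theorem 5.1, security.* Run the real and exact executions on the same coins. They agree unless some ciphertext of the exact execution decrypts incorrectly, which has negligible probability by (E1). It therefore suffices to analyze the exact execution. Its correctness is Lemma 7.1(c) below, and its privacy is Lemma 7.3. The claim about all full-rank inputs follows from Remarks 5.2 and 5.3. ∎

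The first lemma describes the execution. What matters for privacy is that $x_\pi$ does not depend on $g$.

**Lemma 7.1** (Execution). *For each $\pi\in\mathrm{Sym}_d$ there is an $x_\pi\in G$ such that, whenever $\pi_1\pi_2=\pi$ and for every $g\in G$, the exact execution satisfies:*

*(a) $F_t=\pi^{-1}(\Omega_t)$ for all $t$;*

*(b) the plaintexts of the ciphertexts sent to $\mathcal S_2$ are the components of $x_\pi\cdot g$, followed by $w\bmod N$;*

*(c) the output is $w$.*

*Proof.* For a given $t$, let $e(i)\in\Omega_t$ be the feature held by the $i$-th position of $\pi^{-1}(\Omega_t)$. Define the components of $x_\pi$ for iteration $t$ to be
$$\big((A_{e(i)e(j)})_{i,j},\ (b_{e(i)})_i\big),\qquad \delta_{ij}=q_t(e(i))-q_t(e(j)),\qquad o_t(i)=\#\{j:\delta_{ij}>0\}.$$
The first two are taken modulo $N$, and only the first is present when $t=T$. By (A1) the first lies in $\mathrm{Aff}_{f_t}$, and by (A2) $o_t$ is a permutation. Hence $x_\pi\in G$.

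Part (a) holds for $t=0$. Assume it for $t$, so that $(A_t,b_t)$ is the first component above, and follow the iteration.

*Scaled ridge.* $\mathcal S_2$ receives $(\Gamma,\beta)=(A_t,b_t)\cdot(R,r)$. Put $v=A_t^{-1}b_t$, so that $v_i\equiv w_{\Omega_t}(e(i))\pmod N$. Then
$$\zeta=\Delta\,\Gamma^{-1}\beta=\Delta R^{-1}(v+r),\qquad z=\det(R)^{-1}\Delta\,v=\det(A_t)\,v. \tag{2}$$
Thus $z_i\equiv z_{\Omega_t}(e(i))\pmod N$.

*Ranking.* $\mathcal S_2$ receives $u\equiv\delta_{ij}+\rho_{ij}$, where $0<|\delta_{ij}|\le h$ by (A2) and Remark 5.2. We have $\rho_{ij}\equiv u-\delta_{ij}$ and $J\subseteq[N]$, and the integers $u-h,\dots,u+h$ are distinct modulo $N$. So $\rho_{ij}\in J$ exactly when the integer $u-\delta_{ij}$ lies in $J$. For $\nu=0$ this means $\delta_{ij}<0$, and for $\nu=1$ it means $\delta_{ij}>0$. In both cases $c_{ij}=1$ exactly when $\delta_{ij}>0$. Since $D\ge d$, the sums do not wrap around, and $o=o_t$.

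*Removal.* $\mathcal S_2$ receives $o_t\circ\Pi$. The $i$-th position is deleted exactly when $o_t(i)<f_t-f_{t+1}$, that is, when IR deletes $e(i)$. This proves (a) for $t+1$.

Finally, at $t=T$, equation (2) gives $\det(R)\Delta^{-1}z=v$. Padding and multiplying by $P$ moves $v_i$ to coordinate $e(i)$. So $\mathcal S_2$ receives $w\bmod N$, and it recovers $w$ by Remark 5.2. ∎

The sets $\Omega_t$ are nested, so there is a $\tau\in\mathrm{Sym}_d$, depending only on the input, with $\tau([f_t])=\Omega_t$ for all $t$. Put $\sigma=\pi^{-1}\tau$. By Lemma 7.1(a),
$$F_t=\sigma([f_t])\quad\text{for all }t. \tag{3}$$

**Lemma 7.2** (Change of variables). *Each of*
$$K_1=(\pi_1,\ \sigma,\ g)\qquad\text{and}\qquad K_2=(\pi_2,\ \sigma,\ x_\pi\cdot g)$$
*is uniform on $U=\mathrm{Sym}_d\times\mathrm{Sym}_d\times G$.*

*Proof.* From either triple we recover $\pi=\tau\sigma^{-1}$, then the missing factor of $\pi=\pi_1\pi_2$, then $x_\pi$, and then $g$. So each map $(\pi_1,\pi_2,g)\mapsto K_a$ is an injection of the finite set $U$ into itself. It is therefore a bijection, and it preserves the uniform distribution. ∎

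It remains to show that the view of $\mathcal S_a$ can be built from $K_a$.

**Lemma 7.3** (Privacy). *In the exact execution, the view of any coalition containing at most one server can be simulated from the public parameters, its inputs, and $w$.*

*Proof.* Servers have no inputs, so we may enlarge the coalition to contain exactly one server $\mathcal S_a$. A data owner receives only the public keys and $w$.

Given a triple $K=(\pi_a,\sigma,\gamma)\in U$, define a view $V_a(K)$ as follows. Generate both key pairs, and define the sets $F_t$ by (3). Record the coalition's inputs, the public keys, $w$ and $\pi_a$, together with the following.

- If $a=1$, record $\gamma$ as the masks, and an encryption of $0$ under the appropriate key for each ciphertext that an honest party sends to $\mathcal S_1$. In iteration $t$, record $\chi_i=1$ exactly when the position of $F_t$ numbered $\Pi(i)$ is not in $F_{t+1}$, where $\Pi$ is read from $\gamma$.
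- If $a=2$, record the key generation coins and the sets $F_t\setminus F_{t+1}$. For the incoming ciphertexts, apply $\mathsf{Enc}^*$ under the appropriate keys to the components of $\gamma$ and to $w\bmod N$.

All remaining coins of the coalition are tossed honestly. The simulator outputs $V_a(K)$ for a uniform $K\in U$, which it samples as the protocol samples $(\pi_1,\pi_2,g)$.

By Lemma 7.2 this output is distributed as $V_a(K_a)$, so we must compare $V_a(K_a)$ with the actual view. By averaging, a distinguisher keeps its advantage for some fixed value of $(\pi_1,\pi_2,g)$. Fix that value. All plaintexts and circuits are now constants, which a non-uniform reduction may know. By Lemma 7.1 and (3), the two views differ only in how the server's incoming ciphertexts are generated.

For $a=1$, fresh encryptions made by honest parties are replaced by encryptions of $0$. Their coins and the secret keys are outside the view, and the exact execution never decrypts. So (E2) applies to each ciphertext in turn.

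For $a=2$, outputs of $\mathsf{Eval}$ are replaced by outputs of $\mathsf{Enc}^*$ on the same plaintexts. The coins of these calls are outside the view, and the exact execution never uses these ciphertexts again. So (E3) applies to each ciphertext in turn.

There are polynomially many ciphertexts, so in both cases the advantage is negligible. ∎

## 8 COMPLEXITY ANALYSIS

We follow the accounting of [1, Theorem 5.1]. Ciphertexts are unpacked, and the cost of one cryptographic operation is suppressed. The homomorphic work of $\mathcal S_1$ is measured in products of two ciphertexts. A data owner's cleartext preparation, which takes $O(d^2)$ operations per row, is not charged.

*Proof of Theorem 5.1, complexity.*

*Iterations.* Since $\lfloor\alpha\rfloor\ge\alpha/2$ for $\alpha\ge1$, we have $f_{t+1}\le(1-\mathsf{rej}/2)f_t$ while $f_t>\mathsf{thr}$. Hence $T=O(\log d+\mathsf{thr})$, which is $O(\log d)$ for constant $\mathsf{thr}$. Since $d\le n$, the right side of (1) has $O(d\log n)$ bits.

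*Data owners and communication.* A data owner encrypts and sends $d^2+d$ values, once. An iteration takes $O(1)$ rounds. Its longest message is the reply in Step 2, with $f(f-1)(2L+1)$ ciphertexts. Setup and Output add $O(d^2)$ ciphertexts between the servers.

*Server $\mathcal S_1$.* To compare an encrypted $L$-bit number with a known one, split both into high and low halves and use the standard recursion
$$\mathrm{lt}=\mathrm{lt}_{\rm hi}+\mathrm{eq}_{\rm hi}\cdot\mathrm{lt}_{\rm lo},\qquad \mathrm{eq}=\mathrm{eq}_{\rm hi}\cdot\mathrm{eq}_{\rm lo}.$$
For single bits, both quantities are affine in the encrypted bit. All values are $0$ or $1$, so the recursion is valid over $\mathbb Z_D$. It uses $2(L-1)$ multiplications and has depth $\lceil\log_2L\rceil$.

Each $c_{ij}$ takes two comparisons and two further multiplications, and the scores take $f$ squarings. A ranking circuit thus has $O(d^2L)$ multiplications and depth $O(\log L)$. Step 1 is linear in the ciphertexts. Setup and Output take $O(d^3)$ multiplications at constant depth, which is within the bound for one ranking circuit because $L\ge d$.

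*Server $\mathcal S_2$.* It solves $T+1$ systems of size at most $d\times d$, with their determinants, where elimination on a $d\times d$ system takes on the order of $d^3$ operations on $L$-bit numbers. Its remaining work is of lower order. It consists of key generation, forming and encrypting $O(d^2L)$ values and decrypting $O(d^2)$ values per iteration, and one reconstruction of the output. ∎

## 9 CONCLUSIONS

Once its plaintexts are identified, the privacy of SIR follows from one bijection on the servers' random choices. The simulation uses only the public schedule and the statement of Lemma 7.1. It therefore applies to any other elimination protocol with the same message pattern for which that lemma holds. Like the original theorem, it concerns semi-honest parties and places no bound on what the output model itself reveals.
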